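# An Exponential Lower Bound for Convex Optimization Methods That Use Only Coordinate Minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coordinate descent accesses its objective through the solutions of low dimensional subproblems. We determine how much these solutions reveal. Consider twice continuously differentiable strongly convex problems on $[-1,1]^n$ with condition number at most $\kappa$. Let a randomized method request exact minimizers over any $p$ coordinates at any feasible point, but see no function values or derivative magnitudes. If $\log_2\kappa=768n^3$ and $p\le n/3$, it needs $n^{\Omega(n)}$ requests in the worst case even to halve the initial distance to the solution, although polynomially many gradients suffice on the same instances. For fixed $p<n$ and $\kappa\to\infty$, accuracy $1/\kappa$ takes $\Theta((\log\kappa)^{n-p})$ requests, so nested bisection has the optimal order. We also give a positive result for the weighted $l_1$-regularized problem under curvature and quadratic growth conditions. There, a constant average number of sign tests per subproblem yields the standard linear rate bound of the exact method, up to an absolute factor.

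**Keywords.** Coordinate descent, inexact subproblem, oracle complexity, lower bound, linear convergence.

## 1 Introduction

We study the convex problem

$$
\begin{aligned}
&\text{minimize}\;\; F(x):=g(Ax)+\langle b,x\rangle+\sum_{i=1}^n\tau_i|x_i|\\
&\text{subject to}\;\; l\le x\le u,
\end{aligned}\tag{1.1}
$$

where $g$ is smooth and strictly convex and $\tau\ge0$. We write $f(x):=g(Ax)+\langle b,x\rangle$. This model includes the lasso and $l_1$-regularized logistic regression. With $A=I$, $b=0$ and $\tau=0$, it includes every smooth strongly convex problem on a box.

The coordinate descent (CD) method repeatedly minimizes $F$ in one variable. Luo and Tseng [13] proved its linear convergence for $\tau=0$. Hua and Yamashita [10] extended the result to (1.1) and to inexact subproblem solutions, and proposed block subproblems as the next step. Inexact block methods are analyzed in [16].

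The rates in these results deteriorate with the conditioning of the problem. Known lower bounds do not tell us whether the update rule or the information it uses is responsible. Some concern a particular rule, such as the cyclic one [15]. Others concern gradient oracles, for which cutting plane methods need only polynomially many calls in the dimension and the logarithm of the accuracy [14]. One might therefore hope that a better ordering, extrapolation, memory or larger blocks would turn subproblem solutions into a polynomial method. This is true for unconstrained quadratics, whose coordinate minimizers are affine functions and can be learned exactly.

We show that it is false for general smooth strongly convex problems. Our results are as follows.

- **An exponential lower bound.** On problems with condition number $\kappa=2^{768n^3}$, every randomized method that uses only exact minimizers over at most $n/3$ coordinates, at feasible points, needs $n^{\Omega(n)}$ of them (Theorem 4.1 and Corollary 4.1).
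- **The exact order in fixed dimension.** With blocks of size $p<n$, the complexity of reaching accuracy $1/\kappa$ is $\Theta((\log\kappa)^{n-p})$. With signs of partial derivatives it is $\Theta((\log\kappa)^n)$.
- **Linear convergence from signs.** Under Assumption 2.1 below, $6.5$ sign tests per subproblem, plus a one-time cost, give R-linear convergence for (1.1). The method needs no problem constants (Theorem 3.1).

Thus accurate subproblem solutions are unnecessary for the usual linear rate and insufficient for polynomial complexity. The lower bound allows arbitrary computation between requests. It does not cover methods that also use function values or derivative magnitudes.

We know of no earlier superpolynomial lower bound for this oracle on convex problems. The closest results concern fixed points. Exponential bounds hold for general Brouwer problems [8]. For monotone maps, nested bisection is optimal in dimension two [3], and our construction resembles that argument when $n=2$. Nested bisection is not optimal, however, for monotone maps in higher dimensions [4] or for contractions in the maximum norm [2]. The convex counterexamples in [1] concern nonconvergence of particular methods.

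Smoothing by infimal convolution is an established tool for lower bounds [7], and our counting step is a compression argument in the style of [6]. Coordinate searches based on bisection or step doubling appear in [11, 12, 17]. The idea of probing $l_i$, $0$ and $u_i$ is taken from [10].

Section 2 defines the oracles. Section 3 presents two methods based on sign tests. Section 4 proves the lower bound, and Section 5 concludes.

Throughout, $n\ge2$, $\log$ denotes $\log_2$, and $\|\cdot\|$ is the Euclidean norm. We write $\nabla_iF$ for a partial derivative, $e_i$ for a coordinate vector and $*$ for convolution. We set $\operatorname{sgn}0=0$.

## 2 Preliminaries

Let $X^*$ and $F^*$ be the solution set and the optimal value of (1.1). For a feasible $x^0$ with $F(x^0)<\infty$, let $\mathcal L:=\{x\in[l,u]\mid F(x)\le F(x^0)\}$. The following assumption is used only in Theorem 3.1.

**Assumption 2.1.** *The set $X^*$ is nonempty, $\mathcal L$ is closed, $f$ is twice continuously differentiable near $\mathcal L$, and there are $\sigma,L,\mu>0$ such that:*

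*(a) $\sigma\le\nabla^2_{ii}f\le L$ on $\mathcal L$ for all $i$.*

*(b) $\sum_i|\nabla_if(y)-\nabla_if(y^{(i)})|^2\le L^2\|y-x\|^2$ whenever $x$ and all points $y^{(i)}:=(y_1,\dots,y_i,x_{i+1},\dots,x_n)$ lie in $\mathcal L$.*

*(c) $F(x)-F^*\ge\mu\operatorname{dist}(x,X^*)^2$ on $\mathcal L$.*

These conditions hold in the setting of [10] when $\nabla^2g$ is positive definite on its domain. Indeed, $A\mathcal L$ is a compact subset of that domain [10, Lemma 2.2] and $A$ has no zero column, which gives (a) and (b). For $x^*\in X^*$ and $x\in\mathcal L$ we then have $F(x)-F^*\ge c\|Ax-Ax^*\|^2+q(x)$. Here $c>0$, the function $q$ is polyhedral and nonnegative on $[l,u]$, and $X^*=\{x\in[l,u]\mid Ax=Ax^*,\ q(x)\le0\}$. Hoffman's bound [9] gives (c).

### 2.1 Oracles

For a feasible $x$, let $\hat x_i$ minimize $F$ over $x_i\in[l_i,u_i]$ with the other variables fixed.

**Definition 2.1.** *The oracle $\mathcal O_0$, called a sign test, takes a feasible $x$, an index $i$ and a number $t$, and returns $\operatorname{sgn}(\hat x_i-t)$. For $p\ge1$, the oracle $\mathcal O_p$ takes a feasible $x$ and a set of at most $p$ indices, and returns the exact feasible minimizer of $F$ over those variables.*

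One call to $\mathcal O_p$ can simulate a sign test. If $F$ is smooth and $l_i<t<u_i$, the test returns $-\operatorname{sgn}\nabla_iF$ at the point with $x_i=t$.

**Definition 2.2.** *The class $\mathcal F(n,\kappa)$ consists of the problems of minimizing $F$ over $[-1,1]^n$, where $F\in C^2(\mathbb R^n)$ and $\mu I\preceq\nabla^2F\preceq\kappa\mu I$ for some $\mu>0$. We denote the solution by $x^*$.*

A *method based on $\mathcal O_p$* knows $n$ and $\kappa$, accesses $F$ only through adaptive calls to $\mathcal O_p$, and returns a point $\bar x$. It may be randomized.

### 2.2 A matrix in general position

Put $\beta:=2^{-4n}$.

**Lemma 2.1.** *There is $G\in[-1,1]^{n\times n}$ such that every square submatrix $H$ satisfies $\|Hd\|_\infty\ge\beta\|d\|_1$ for all $d$.*

*Proof.* Choose the entries independently and uniformly. Fix a square submatrix and one of its columns. A unit vector orthogonal to the other columns has an entry of modulus at least $n^{-1/2}$. Hence the chosen column lies within distance $\epsilon$ of their span with probability at most $\epsilon\sqrt n$.

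There are at most $n4^n$ such choices. For $\epsilon=(2n^{3/2}4^n)^{-1}$, some $G$ therefore avoids all these events. Then $\|Hd\|\ge\epsilon\|d\|_\infty$, and so $\|Hd\|_\infty\ge\|d\|_1/(2n^34^n)\ge\beta\|d\|_1$. $\square$

We fix such a matrix and denote its rows by $G_j$.

## 3 Two methods based on sign tests

### 3.1 Inexact coordinate descent

**Sign-test CD method:**

**Step 0:** Choose $x^0$ as above and $\delta_0>0$. Set $k:=0$.

**Step 1:** Set $x:=x^k$. For $i=1,\dots,n$, do the following.

- Test $x_i$ and call the answer $\varsigma$. If $\varsigma=0$, go to the next index.
- Test $x_i+\varsigma2^j\delta_k$ for $j=0,1,\dots$ until the answer is $-\varsigma$. Also test the finite values among $l_i,0,u_i$.
- Replace $x_i$ by the tested value farthest from it in the closed interval between $x_i$ and $\hat x_i$. The answers identify this value.

**Step 2:** Set $x^{k+1}:=x$ and $\delta_{k+1}^2:=\frac12\left(\delta_k^2+\|x^{k+1}-x^k\|^2/n\right)$. Increase $k$ and go to Step 1.

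**Theorem 3.1.** *Suppose that Assumption 2.1 holds. Let $\chi:=L^2/(\sigma\mu)$ and $V_k:=F(x^k)-F^*+\sigma n\delta_k^2/2$. Then*

$$
V_{k+1}\le\Big(1+\frac1{16\chi+1}\Big)^{-1}V_k,
$$

*and $\{x^k\}$ converges R-linearly to a solution. The first $k$ sweeps use at most $\frac{13}2nk+\frac n2\log\frac{2V_0}{\sigma n\delta_0^2}$ sign tests.*

*Proof.* Let $\Delta_i:=|x_i^{k+1}-x_i^k|$, $D_k:=\sum_i\Delta_i^2$ and $S_k:=n\delta_k^2$. Thus $2S_{k+1}=S_k+D_k$. No step passes $\hat x_i$, so (a) gives $F(x^k)-F(x^{k+1})\ge\sigma D_k/2$. Hence

$$
V_k-V_{k+1}\ge\sigma S_{k+1}/2.\tag{3.1}
$$

Doubling ensures $|\hat x_i-x_i^{k+1}|\le\max\{\delta_k,\Delta_i\}$. Let $h_i$ be $\tau_i|\cdot|$ plus the indicator function of $[l_i,u_i]$. Let $c_i$ be the value of $-\nabla_if$ at the exact subproblem solution, so that $c_i\in\partial h_i(\hat x_i)$. If $x_i^{k+1}\ne\hat x_i$, no breakpoint of $h_i$ equals $\hat x_i$ or lies strictly between these two values. In either case $c_i\in\partial h_i(x_i^{k+1})$.

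Thus $q:=\nabla f(x^{k+1})+c$ is a subgradient of $f+\sum_ih_i$ at $x^{k+1}$. By (a) and (b),

$$
\|q\|\le L\sqrt{D_k}+L\sqrt{D_k+S_k},\qquad\text{so}\qquad\|q\|^2\le8L^2S_{k+1}.
$$

Convexity and (c) give $F(x^{k+1})-F^*\le\|q\|^2/\mu$. Therefore $V_{k+1}\le(16\chi+1)\sigma S_{k+1}/2$, which with (3.1) proves the contraction. Since $D_k\le4V_{k+1}/\sigma$, the steps decay geometrically and the iterates converge R-linearly to a solution.

The visit to coordinate $i$ uses at most $6+\frac12\log(1+\Delta_i^2/\delta_k^2)$ tests. By concavity, one sweep uses at most $6n+\frac n2\log(2S_{k+1}/S_k)$. Summing and using $S_k\le2V_0/\sigma$ completes the proof. $\square$

For exact cyclic CD, the same estimates give the standard factor $(1+1/(2\chi))^{-1}$.

### 3.2 Nested bisection

The next bound uses the classical nesting of one dimensional searches.

**Lemma 3.1.** *Let $F\in\mathcal F(n,\kappa)$ with $\kappa\ge32$, and let $0\le p<k\le n$. The minimizer over any $k$ variables, with the others fixed, can be approximated within distance $1/\kappa$ by a feasible point, using at most $3(4k\log\kappa)^{k-p}-1$ calls to $\mathcal O_p$.*

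*Proof.* Let $t$ be the last of the $k$ variables, and let $y(t)$ minimize over the other $k-1$. The optimality conditions show that $y$ is $\kappa$-Lipschitz. The function $\phi(t):=F(y(t),t)$ is $\mu$-strongly convex, and $\phi'(t)=\nabla_kF(y(t),t)$. Let $t^*$ minimize it on $[-1,1]$.

To reach accuracy $\epsilon$, put $\epsilon':=\epsilon/(5\kappa^2)$ and bisect in $t$. At each midpoint, compute $y$ within $\epsilon'$ of $y(t)$ recursively and test the sign of $\nabla_kF(y,t)$. This derivative differs from $\phi'(t)$ by at most $\kappa\mu\epsilon'$. Hence $t^*$ stays within $\kappa\epsilon'$ of the bracket. After $\lceil\log(2/\epsilon')\rceil$ rounds, the last pair satisfies $|t-t^*|\le2\kappa\epsilon'$ and $\|y-y(t^*)\|\le3\kappa^2\epsilon'$. Its error is at most $\epsilon$.

Starting from $\epsilon=1/\kappa$, every bisection in the recursion has at most $R:=4k\log\kappa$ rounds. The cost $T_j$ for $j$ variables satisfies $T_p\le1$ and $T_j\le R(T_{j-1}+1)$. Thus $T_k\le3R^{k-p}-1$. $\square$

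## 4 The lower bound

The proof has four parts.

1. We construct a nonsmooth convex function that penalizes $n$ equations $\eta_j=0$ with rapidly decreasing weights. Equation $j$ depends randomly on the later variables (Lemma 4.1).
2. We smooth this function so that the signs of its gradient are determined by minimizers over very small boxes (Lemma 4.2).
3. Such a minimizer reveals only the sign of the first equation that is violated throughout the box, and nothing about later equations (Lemma 4.3).
4. Satisfying equation $j$ at a new location requires satisfying equation $j-1$ at many new locations (Lemma 4.5).

Assume $\log\kappa\ge768n^3$, and set

$$
\lambda:=\Big\lfloor\frac{\log\kappa}{192n}\Big\rfloor,\qquad K:=16^\lambda,\qquad M:=K^4,
$$

$$
w_j:=(\beta/64)^{j-1},\qquad a_j:=M^{4(j-n)-1},\qquad r:=M^{-5n},\qquad s:=r^2/M^2.
$$

Then $\lambda\ge4n^2$ and $M\ge2^{64n^2}$. Since $\beta w_n/16\ge2^{-7n^2}$, we have

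$$
M^{12n}\le\kappa,\qquad\lambda^n\le K,\qquad\frac{n+14}{M}\le\frac{\beta w_n}{16}.\tag{4.1}
$$

### 4.1 The functions

For $x\in\mathbb R^n$, let $t:=Gx$ and $v_j(x):=\max\{-1,\min\{1,t_j/a_j\}\}$.

A *node of level $j$* is an integer vector $\nu=(\nu_k)_{k>j}$ with $|\nu_k|\le M^{k-j}$. Level $n$ has a single node. Each node receives a coefficient $\xi_{j,\nu}$, chosen independently and uniformly from $\{-1+2i/K\mid i=1,\dots,K\}$. We denote the finite collection of all coefficients by $\xi$, and the coefficient of level $n$ by $\xi_n$.

Let $B(y):=\cos^2(\pi y/2)$ for $|y|\le1$ and $B(y):=0$ otherwise. Define

$$
\theta_j:=\sum_\nu\xi_{j,\nu}\prod_{k>j}B(M^{k-j}v_k-\nu_k),\qquad\eta_j:=t_j-a_j\theta_j.
$$

In particular $\theta_n=\xi_n$. The integer translates of $B$ sum to one, and $B'$ vanishes at the integers. Hence $\theta_j$ has a Lipschitz continuous gradient as a function of $x$, and almost everywhere

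$$
|\theta_j|\le1,\qquad\Big|\frac{\partial\theta_j}{\partial v_k}\Big|\le4M^{k-j},\qquad\Big|\frac{\partial^2\theta_j}{\partial v_k\partial v_{k'}}\Big|\le10M^{k-j}M^{k'-j}.\tag{4.2}
$$

Let $\psi(y):=y^2/2$ for $|y|\le1$ and $\psi(y):=|y|-1/2$ otherwise. Put

$$
R(x):=\sum_ka_k\psi(t_k/a_k),\qquad P(x):=\sum_jw_j|\eta_j(x)|+\frac{R(x)}M+\frac{\|x\|^2}{2M}.
$$

**Lemma 4.1.** *We have $\|\nabla\eta_j-G_j\|_\infty\le5M^{-3}$. The function $P-\|\cdot\|^2/(2M)$ is convex, and its subgradients have maximum norm at most $2$.*

*Proof.* Since $a_j/a_k=M^{-4(k-j)}$, (4.2) gives $\|\nabla\eta_j-G_j\|_\infty\le4\sum_{k>j}M^{-3(k-j)}\le5M^{-3}$.

Now use the variables $t$, and let $S:=\{k>j\mid|t_k|<a_k\}$. For almost every $t$ and every $d$, the Cauchy–Schwarz inequality gives

$$
|d^T\nabla^2\eta_jd|\le10\Big(\sum_{k\in S}M^{-(k-j)}\frac{|d_k|}{\sqrt{a_k}}\Big)^2\le\frac{20}{M^2}\sum_{k\in S}\frac{d_k^2}{a_k}\le\frac{20}{M^2}d^T\nabla^2R\,d.
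$$

Thus both functions $\pm\eta_j+20M^{-2}R$ are convex, and so is their maximum. Convexity follows because $20M^{-2}\sum_jw_j\le M^{-1}$. The subgradient bound follows from $\sum_jw_j\le1.01$ and $\|\nabla R\|_\infty\le n$. $\square$

Next define

$$
E(x):=\min_{\|z\|_\infty\le r}\Big\{P(x+z)+\frac{\|z\|^2}{2M}\Big\},\tag{4.3}
$$

and let $z(x)$ be the unique minimizer. Let $\varphi(y):=s^{-n}\prod_iB(y_i/s)$. This is an even, continuously differentiable probability density supported on $[-s,s]^n$. Our objective function is

$$
F_\xi:=E*\varphi.
$$

**Lemma 4.2.** *The following statements hold for every $\xi$.*

*(i) $F_\xi\in\mathcal F(n,\kappa)$.*

*(ii) If $\|x\|_\infty\le3/2$, then $\operatorname{sgn}\nabla_iF_\xi(x)=-\operatorname{sgn}(z_i*\varphi)(x)$.*

*(iii) With $h:=G^{-1}e_n/M$, we have $\|h\|\ge1/(\sqrt nM)$ and $\|x^*-\xi_nh\|\le M^{-4}$.*

*Proof.* Since $\|x+z\|^2+\|z\|^2=\|x\|^2/2+2\|z+x/2\|^2$, Lemma 4.1 shows that $E$ is $1/(2M)$-strongly convex. So is $F_\xi$. Every $q\in\partial E(x)$ satisfies

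$$
q\in\partial P(x+z(x)),\qquad-q-z(x)/M\in N(z(x)),\tag{4.4}
$$

where $N$ is the normal cone of $[-r,r]^n$. In particular $\|q-x/M\|_\infty\le3$.

(i) The function $\nabla F_\xi=\nabla E*\varphi$ is continuously differentiable. Since $\int|\nabla_j\varphi|=2/s$, we have $\|\nabla^2F_\xi\|\le1/M+6n/s\le7n/s$. The condition number is therefore at most $14nM/s\le M^{12n}\le\kappa$.

(ii) Let $C:=x+[-s,s]^n$. Take $x',x''\in C$ with subgradients $q',q''$ of $E$. Monotonicity of the two inclusions in (4.4) gives

$$
\|z(x')-z(x'')\|^2\le M\langle q'-q'',x'-x''\rangle\le8nM\|x'-x''\|_\infty\le16nMs<r^2.
$$

In particular $z$ is continuous on $C$.

Suppose that $z_i$ vanishes somewhere in $C$. Then $|z_i|<r$ throughout $C$, and (4.4) gives $q_i=-z_i/M$ there. Hence $\nabla_iF_\xi(x)=-(z_i*\varphi)(x)/M$. Otherwise $z_i$ has a constant strict sign on $C$, and (4.4) shows that $q_i$ has the opposite sign. The assertion holds in both cases.

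(iii) The bound on $\|h\|$ follows from $\langle G_n,h\rangle=1/M$. Solving $\eta_n=0,\dots,\eta_1=0$ successively for $t_n,\dots,t_1$ gives a point $y^*$ with $t_n=\xi_n/M$ and $|t_j|\le a_j$. By Lemma 2.1,

$$
\|y^*\|_1\le\frac1{\beta M}\le1,\qquad\|y^*-\xi_nh\|\le\frac{M^{-5}}\beta.
$$

By Lemmas 2.1 and 4.1, the directional derivative of $P$ at $y^*$ along $d$ is at least $(\beta w_n/2-(n+1)/M)\|d\|_1\ge0$. Thus $y^*$ minimizes $P$, and hence also $E$, with $E(y^*)=P(y^*)$.

Taking $z=-y$ in (4.3) gives $E(y^*+y)\le E(y^*)+ns^2/(2M)$ for $y\in[-s,s]^n$. Strong convexity and Jensen's inequality now yield

$$
E(y^*)+\frac{\|x^*-y^*\|^2}{4M}\le E(x^*)\le F_\xi(x^*)\le F_\xi(y^*)\le E(y^*)+\frac{ns^2}{2M}.
$$

Hence $\|x^*-y^*\|\le\sqrt{2n}\,s$, which proves (iii). $\square$

### 4.2 What one query reveals

We prove the lower bound for an oracle stronger than a sign test. A *local query* at $x\in[-1,1]^n$ returns the signs of all partial derivatives at all points within distance $r$ of $x$ in the maximum norm. Let $Q(x):=\{x'\mid\|x'-x\|_\infty<4r\}$.

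**Lemma 4.3.** *Let $\xi$ and $\xi'$ define $\eta_j$ and $\eta_j'$, and let $1\le k\le n+1$. Suppose that $\eta_j=\eta_j'$ on $Q(x)$ for all $j<k$. If $k\le n$, suppose also that $\eta_k$ and $\eta_k'$ are both positive throughout $Q(x)$ or both negative throughout $Q(x)$. Then the local query at $x$ has the same answer for $F_\xi$ and $F_{\xi'}$.*

*Proof.* By Lemma 4.2(ii), it suffices to show that (4.3) has the same minimizer for $\xi$ and $\xi'$ at every $\tilde x$ with $\|\tilde x-x\|_\infty\le2r$. This is immediate if $k=n+1$, so let $k\le n$.

Let $z$ be the minimizer for $\xi$, and put $y:=\tilde x+z$. Let $m\le k$ be the first index with $\eta_m(y)\ne0$, and let $\varsigma:=\operatorname{sgn}\eta_m(y)$. The index $m$ and the sign $\varsigma$ are the same for $\xi'$. With $c_j:=\nabla\eta_j(y)$, define

$$
\Lambda(d):=\sum_{j<m}w_j|\langle c_j,d\rangle|+\varsigma w_m\langle c_m,d\rangle.
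$$

For both $\xi$ and $\xi'$, the directional derivative of the objective in (4.3) at $z$ differs from $\Lambda(d)$ by at most

$$
\Big(2\sum_{j>m}w_j+10M^{-3}+\frac{n+4}M\Big)\|d\|_1\le\frac{\beta w_m}8\|d\|_1.\tag{4.5}
$$

The three terms account for the later levels, the change in $\nabla\eta_m$, and the smooth terms. The inequality uses (4.1).

The hyperplanes $d_i=0$ and $\langle c_j,d\rangle=0$, $j<m$, divide the cone of feasible directions at $z$ into pointed polyhedral cones. Both $\Lambda$ and $\|\cdot\|_1$ are linear on each of these cones.

Let $d$ generate an extreme ray of one of them. It lies on $n-1$ independent hyperplanes from this list. Hence there is $J\subseteq\{1,\dots,m-1\}$ such that $\langle c_j,d\rangle=0$ for $j\in J$, and $d$ is supported in a set of $|J|+1$ coordinates. Apply Lemma 2.1 to these columns and the rows $J\cup\{j\}$. Together with Lemma 4.1, this gives

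$$
|\langle c_j,d\rangle|\ge\frac\beta2\|d\|_1\qquad(j\le m,\ j\notin J).
$$

If $J=\{1,\dots,m-1\}$, then $|\Lambda(d)|\ge\beta w_m\|d\|_1/2$. Otherwise

$$
\Lambda(d)\ge(\beta w_{m-1}/2-2w_m)\|d\|_1=30w_m\|d\|_1.
$$

On the other hand, optimality of $z$ and (4.5) give $\Lambda(d)\ge-\beta w_m\|d\|_1/8$. Therefore $\Lambda(d)\ge\beta w_m\|d\|_1/2$ on every extreme ray. By linearity, this holds for every feasible direction.

Applying (4.5) to $\xi'$, we find that all its feasible directional derivatives at $z$ are nonnegative. By convexity, $z$ is also the minimizer for $\xi'$. $\square$

### 4.3 Counting the queries

Fix a deterministic method that makes at most $T\le\lambda^n$ local queries. Define

$$
\zeta_j:=v_j-\theta_j,\qquad\rho_j(x,x'):=\max_{k>j}M^{k-j}|v_k(x)-v_k(x')|\quad(0\le j<n),\qquad\rho_n:=0.
$$

Since $|\theta_j|\le1$, the function $\eta_j$ has the sign of $\zeta_j$ wherever $\zeta_j\ne0$. By (4.2),

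$$
|\zeta_j(x)-\zeta_j(x')|\le\frac{4n}M\rho_{j-1}(x,x').\tag{4.6}
$$

Also, $\rho_j(x,x')\le4nrM^n/a_1\le1$ for $x'\in Q(x)$.

Call a node $\nu$ of level $j$ *near* $x$ if $|M^{k-j}v_k(x)-\nu_k|\le2$ for all $k>j$. The coefficients of these nodes determine $\eta_j$ on $Q(x)$.

We process the queries in order by the following rules, which serve only the analysis.

1. Every query $x$ reaches level $1$ and is its own *representative* there.
2. Suppose that $x$ reaches level $j$ with representative $\tilde x$. Its *label* at this level is $+$ if $\zeta_j(\tilde x)>K^{-2}$, is $-$ if $\zeta_j(\tilde x)<-K^{-2}$, and is $0$ otherwise. A nonzero label ends the processing of $x$.
3. If the label is $0$, then $x$ *passes* level $j$, and the coefficients of the nodes of level $j$ near $x$ are *disclosed*. We call $x$ *new at level $j$* if its $\rho_j$-distance from every earlier query that passed level $j$ exceeds $3$.
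4. A query that passes level $j<n$ reaches level $j+1$. If it is new at level $j$, it is its own representative there. Otherwise it inherits the representative at level $j+1$ of the earliest query that passed level $j$ and lies within $\rho_j$-distance $3$.

Let $N_0$ be the number of queries and $N_j$ the number that are new at level $j$. There are exactly $N_{j-1}$ representatives at level $j$.

**Lemma 4.4.** *(i) If $x$ passes level $j$, then $|\zeta_j(x)|\le2K^{-2}$.*

*(ii) If the runs for $\xi$ and $\xi'$ have the same query points, labels and disclosed values up to and including some query, then they receive the same answer to that query.*

*Proof.* Let $x$ reach level $j$ with representative $\tilde x$, and let $x'\in Q(x)$. There are fewer than $T$ inheritances, so $\rho_{j-1}(x',\tilde x)\le4T$. By (4.1) and (4.6),

$$
|\zeta_j(x')-\zeta_j(\tilde x)|\le16nT/M\le K^{-2}.
$$

This proves (i). It also shows that a nonzero label is the sign of $\eta_j$ throughout $Q(x)$. At all earlier levels, the disclosed values determine the functions on $Q(x)$. Lemma 4.3 gives (ii). $\square$

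**Lemma 4.5.** *For $1\le j\le n$ and every integer $N\ge1$,*

$$
\Pr\big[N_{j-1}\le\lambda N\text{ and }N_j\ge N\big]\le4^{-\lambda}.
$$

*Proof.* Fix the coefficients of all levels other than $j$. Let $W$ be the number of nodes of level $j$.

For each query that is new at level $j$, choose by a fixed rounding rule a node with $|M^{k-j}v_k(x)-\nu_k|\le1/2$ for all $k>j$. Call it the *pivot*. Its weight in $\theta_j(x)$ is at least $2^{-n}$. It has not been disclosed before, since otherwise an earlier query that passed level $j$ would lie within $\rho_j$-distance $5/2$.

Changing the coefficient of the pivot changes $\zeta_j(x)$ by at least $2^{1-n}/K>4K^{-2}$. By Lemma 4.4(i), this coefficient is therefore determined by $x$ and the other coefficients near $x$.

Encode each choice of coefficients in the stated event by two lists:

- the labels of the representatives at level $j$, in order of appearance, padded to length $\lambda N$;
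- all coefficients of level $j$ except the first $N$ pivots, in order of disclosure and followed by the undisclosed ones, with ties resolved by a fixed order of the nodes.

We show that the encoding is injective. Suppose that two choices have the same code and that their runs agree before some query. The next query point is then the same. Its representatives depend only on query points and labels already determined. Its labels and disclosed values at levels other than $j$ agree, because those coefficients are fixed. At level $j$, the label agrees by the first list. The disclosed values agree by the second list and the preceding observation about pivots. The answers then agree by Lemma 4.4(ii). By induction the runs coincide, and the rest of the second list identifies the undisclosed coefficients.

The event thus contains at most $3^{\lambda N}K^{W-N}$ of the $K^W$ choices. Its probability is at most $(3/16)^{\lambda N}\le4^{-\lambda}$. $\square$

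### 4.4 The main theorem

Put $C_0:=1$ and $C_p:=3(4p\log\kappa)^p$ for $p\ge1$.

**Theorem 4.1.** *Let $n\ge2$, $0\le p<n$, $\log\kappa\ge768n^3$ and $\lambda=\lfloor\log\kappa/(192n)\rfloor$. Consider any randomized method based on $\mathcal O_p$.*

*(i) If it makes at most $\lambda^n/C_p$ calls, there is $F\in\mathcal F(n,\kappa)$ for which*

$$
\Pr\big[\|\bar x-x^*\|\le1/\kappa\big]\le(n+1)4^{-\lambda}.
$$

*(ii) If it makes at most $\lambda^{n-1}/C_p$ calls, there is $F\in\mathcal F(n,\kappa)$ for which*

$$
\Pr\big[\|\bar x-x^*\|\le\tfrac12\|x^*\|\big]<\tfrac23.
$$

*Proof.* A sign test costs at most one local query. For $p\ge1$, a call to $\mathcal O_p$ costs at most $C_p$ local queries. Indeed, Lemma 3.1, applied with sign tests, locates the block minimizer within $1/\kappa\le r$ using at most $C_p-1$ queries. One more local query identifies it exactly, because its optimality conditions involve only signs of partial derivatives.

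It therefore suffices to fix the random choices of the method and bound its success probability over $\xi$, with $\lambda^n$ or $\lambda^{n-1}$ local queries. Averaging then gives a single function $F_\xi$ satisfying the bound. This function belongs to $\mathcal F(n,\kappa)$ by Lemma 4.2(i).

(i) Apply Lemma 4.5 with $N=\lambda^{n-j}$ for $j=1,\dots,n$. Outside an event of probability at most $n4^{-\lambda}$, induction gives $N_j<\lambda^{n-j}$ for all $j\ge1$. In particular $N_{n-1}<\lambda$ and $N_n=0$.

Fix all coefficients except $\xi_n$. In a run with these two properties, $\xi_n$ is never disclosed. By Lemma 4.4(ii), the output is determined by fewer than $\lambda$ labels from $\{+,-\}$, so it takes at most $2^\lambda$ values. By Lemma 4.2(iii), different values of $\xi_n$ give solutions at distance at least

$$
\frac2{K\sqrt nM}-2M^{-4}>\frac2\kappa.
$$

Each output is therefore accurate for at most one value of $\xi_n$. The success probability is at most $n4^{-\lambda}+2^\lambda/K\le(n+1)4^{-\lambda}$.

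(ii) Apply Lemma 4.5 with $N=\lambda^{n-1-j}$ for $j=1,\dots,n-1$. Outside an event of probability at most $n4^{-\lambda}$, we obtain $N_{n-1}=0$, so no query reaches level $n$. With the other coefficients fixed, all values of $\xi_n$ for which this happens give the same output $\bar x$.

If $\xi_n\ne0$, then $\|\xi_nh\|\ge M^{-2}$. Success and Lemma 4.2(iii) then imply $\|\bar x-\xi_nh\|<\|\xi_nh\|$. This forces $\langle\bar x,h\rangle$ to have the sign of $\xi_n$. The success probability is thus at most $1/2+1/K+n4^{-\lambda}<2/3$. $\square$

**Corollary 4.1.** *Consider methods based on $\mathcal O_p$ that must succeed with probability at least $2/3$ on every problem in $\mathcal F(n,\kappa)$.*

*(i) If $\log\kappa=768n^3$ and $p\le n/3$, then halving the distance from the starting point $0$ to the solution requires at least $n^{2n/3-o(n)}$ calls.*

*(ii) For fixed $0\le p<n$ and $\kappa\to\infty$, the optimal number of calls for accuracy $1/\kappa$ is $\Theta((\log\kappa)^{n-p})$.*

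*Proof.* In (i) we have $\lambda=4n^2$ and $C_p\le3(1024n^4)^{n/3}$, so Theorem 4.1(ii) applies. Part (ii) follows from Theorem 4.1(i) and Lemma 3.1. $\square$

The solutions of our instances lie in the interior of the box. The ellipsoid method [5, 14] reaches accuracy $1/\kappa$ on them with $O(n^2\log\kappa)$ gradients. In the setting of Corollary 4.1(i), this is $O(n^5)$.

## 5 Conclusions

No method that uses only exact coordinate minimizers can solve smooth strongly convex problems on a box with a number of requests polynomial in $n$, $\log\kappa$ and the logarithm of the inverse accuracy. The same holds for blocks of up to $n/3$ coordinates. In fixed dimension, at accuracy $1/\kappa$, each additional coordinate in a block saves exactly one factor of $\log\kappa$. For the usual linear rate bound under Assumption 2.1, a constant average number of sign tests per subproblem already suffices.

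The lower bound requires a condition number exponential in $n^3$, and it is smaller than every fixed power of $\kappa$. It does not settle whether coordinate minimizers alone can achieve the accelerated $\sqrt\kappa$ dependence in high dimension. It also leaves open the complexity when $g$ is a known function, such as the logistic loss.

## References

[1] J. Bolte and E. Pauwels, Curiosities and counterexamples in smooth convex optimization, Mathematical Programming, Vol. 195, 2022.

[2] X. Chen, Y. Li and M. Yannakakis, Computing a fixed point of contraction maps in polynomial queries, Proceedings of STOC, 2024.

[3] K. Etessami, C. Papadimitriou, A. Rubinstein and M. Yannakakis, Tarski's theorem, supermodular games, and the complexity of equilibria, Proceedings of ITCS, 2020.

[4] J. Fearnley, D. Pálvölgyi and R. Savani, A faster algorithm for finding Tarski fixed points, ACM Transactions on Algorithms, Vol. 18, 2022.

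[5] M. Grötschel, L. Lovász and A. Schrijver, Geometric Algorithms and Combinatorial Optimization, Springer, 1988.

[6] R. Gennaro and L. Trevisan, Lower bounds on the efficiency of generic cryptographic constructions, Proceedings of FOCS, 2000.

[7] C. Guzmán and A. Nemirovski, On lower complexity bounds for large-scale smooth convex optimization, Journal of Complexity, Vol. 31, 2015.

[8] M. D. Hirsch, C. H. Papadimitriou and S. A. Vavasis, Exponential lower bounds for finding Brouwer fixed points, Journal of Complexity, Vol. 5, 1989.

[9] A. J. Hoffman, On approximate solutions of systems of linear inequalities, Journal of Research of the National Bureau of Standards, Vol. 49, 1952.

[10] X. Hua and N. Yamashita, An inexact coordinate descent method for the weighted $l_1$-regularized convex optimization problem, manuscript, 2012.

[11] K. G. Jamieson, R. D. Nowak and B. Recht, Query complexity of derivative-free optimization, Advances in Neural Information Processing Systems 25, 2012.

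[12] S. Lucidi and M. Sciandrone, A derivative-free algorithm for bound constrained optimization, Computational Optimization and Applications, Vol. 21, 2002.

[13] Z. Q. Luo and P. Tseng, On the convergence of the coordinate descent method for convex differentiable minimization, Journal of Optimization Theory and Applications, Vol. 72, 1992.

[14] A. S. Nemirovsky and D. B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.

[15] R. Sun and Y. Ye, Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version, Mathematical Programming, Vol. 185, 2021.

[16] R. Tappenden, P. Richtárik and J. Gondzio, Inexact coordinate descent: complexity and preconditioning, Journal of Optimization Theory and Applications, Vol. 170, 2016.

[17] M. N. Vrahatis, G. S. Androulakis and G. E. Manoussakis, A new unconstrained optimization method for imprecise function and gradient values, Journal of Mathematical Analysis and Applications, Vol. 197, 1996.
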